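# Minimum Sensor Counts for Three Robust Convex Relaxations of TDOA-Based Localization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, So, and Li introduced three convex relaxations for source localization from time-difference-of-arrival (TDOA) measurements with bounded non-line-of-sight (NLOS) errors: a second-order cone relaxation (SOCR), a semidefinite relaxation (SDR), and a refined SDR. We ask how many sensors each of them needs. Call an array with a fixed reference sensor universal for a relaxation if, given exact measurements and zero NLOS bounds, the relaxation recovers every source outside the finitely many rays on which a range difference is extremal. We prove that in every dimension $d\ge2$, the smallest universal array has exactly $2d+1$ sensors for the SDR and exactly $d+3$ sensors for the refined SDR, and that the SOCR has none. On explicit arrays of these sizes, the location error at each such source is at most linear in the measurement errors and NLOS bounds, once these are small. By contrast, for almost every array of at most $2d$ (resp. $2d-1$) sensors, the SDR (resp. refined SDR) has an error floor on an open set of sources, however small the errors and the positive NLOS bounds are. Finally, for both SDRs, almost every array recovers almost every source if and only if there are at least $(d+1)(d+2)/2$ sensors.**

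***Index Terms*—Time-Difference of Arrival (TDOA), Convex Relaxation, Exact Recovery, Sensor Placement**

## I. Introduction

Locating a source from time differences of arrival (TDOA) is a non-convex problem, and convex relaxation is a common way of handling it [1], [2]. It is especially useful under non-line-of-sight (NLOS) conditions, because bounds on the NLOS errors can be built into the convex program. Wang, So, and Li [1] obtained three programs in this way: a second-order cone relaxation (SOCR), a semidefinite relaxation (SDR), and a refined SDR that has the constraints of both. They compared the optimal values and asked when the location estimate is unique.

Someone who installs the sensors faces a different question. How many are needed, and where should they go, for the estimate to be correct wherever the source happens to be?

For range measurements the answer is known. The theory of So and Ye [3] shows that $d+1$ affinely independent anchors make the standard SDR exact for a source in $\mathbb R^d$, so relaxation costs no extra sensor. For TDOA measurements, identifiability is well understood [4], [5]. In particular, Boutin and Kemper [5] proved that $d+2$ sensors not on a hyperplane determine almost every source. The global solutions of the non-convex spherical least squares formulation have also been characterized [6], [7].

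Less is known about TDOA relaxations. The closest work is that of Gao, Yiu, Nordholm, and Ye [8]. They showed by examples that most relaxations can miss the source even with exact data, and they studied the localizable region of a mixed relaxation of their own. Poor line-of-sight performance of worst-case robust methods has also been seen in simulations [9]. We know of no earlier result that determines the number of sensors a TDOA relaxation requires.

In this paper, we determine that number for the three relaxations of [1] in every dimension $d\ge2$. We require recovery, from exact data and zero NLOS bounds, of every *regular* source. These are all the sources outside finitely many rays.

- The SOCR fails on an open set of sources for every array.
- The SDR needs exactly $2d+1$ sensors.
- The refined SDR needs exactly $d+3$ sensors.

Thus the second-order cone constraints, which never suffice alone, asymptotically halve the number of sensors when added to the SDR. In three dimensions, five well-placed sensors determine the source, the refined SDR needs six, and the SDR needs seven.

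We then allow errors and positive NLOS bounds. On our optimal arrays, we prove a local linear error bound at every regular source. For almost every array of at most $2d$ sensors (SDR) or $2d-1$ sensors (refined SDR), we prove that the robust objective pulls the estimate a fixed distance toward the reference sensor on an open set of sources. We also find the exact threshold, $(d+1)(d+2)/2$, from which almost every array recovers almost every source. As a by-product, we disprove the conjecture of [1] that its rank condition is necessary for unique localization.

Our lower bound for the SDR rests on the fact that, with zero NLOS bounds, this relaxation cannot see the signs of the measurements. It is a nonlinear analogue of the $2d$-measurement bound for real affine phase retrieval [10], with the Borsuk–Ulam theorem in place of linear algebra. The refined SDR does see signs and requires different arguments.

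Section II states the relaxations and the question. Section III reduces recovery to a linear system over the semidefinite cone. Section IV establishes the sensor counts, with the longer proofs placed in the appendices. Section V treats the rank condition, and Section VI concludes.

Throughout, $v_1,\dots,v_d$ is the standard basis of $\mathbb R^d$, $I_d$ is the identity matrix, and $\|\cdot\|$ is the Euclidean norm. For symmetric $H$, we write $H\succeq0$ and $H\succ0$ for positive semidefiniteness and definiteness. For a random variable $V$, we put $\|V\|_2=(\mathbb EV^2)^{1/2}$. "Almost every" refers to Lebesgue measure.

## II. Problem Formulation

Let $d\ge2$ and $N\ge1$. An *array* consists of $N+1$ distinct sensors $s_0,\dots,s_N\in\mathbb R^d$, with the reference sensor at $s_0=0$. For a source $x^*$, put
$$r=\|x^*\|,\qquad r_i=\|x^*-s_i\|,\qquad \delta_i=r_i-r .$$
The measurements $d_1,\dots,d_N$ are the range differences $\delta_i$ corrupted by noise and NLOS errors. The user supplies NLOS bounds $\rho_i\ge0$.

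The decision variables are a location $X$ and ranges $R_1,\dots,R_N$. The SDRs of [1] optimize over pairs $(y,Y)$ with $Y\succeq yy^T$. Such pairs are exactly the first and second moments of random vectors. We use this standard interpretation and let $(X,R)$ be a square-integrable random vector. Define
$$A_i=\|s_i\|^2+d_i^2-2s_i^TX-2d_iR_i,$$
$$F=\sum_{i=1}^N\ \max_{\sigma,\sigma'\in\{\pm1\}}\mathbb E\big(\sigma A_i+2\sigma'\rho_i(R_i-d_i)+\rho_i^2\big)^2, \tag{1}$$
and consider the constraints
$$\mathbb ER_i^2=\mathbb E\|X-s_i\|^2\quad(i=1,\dots,N), \tag{2}$$
$$\mathbb ER_i\ge\|\mathbb EX-s_i\|\quad(i=1,\dots,N). \tag{3}$$
All three relaxations minimize $F$ and return the estimate $\hat x=\mathbb EX$.

- The **SOCR** [1, (14)] takes $(X,R)$ deterministic and imposes (3).
- The **SDR** [1, (19)] imposes (2).
- The **refined SDR** [1, (21)] imposes (2) and (3).

A relaxation *recovers* $x^*$ if every optimal solution has $\hat x=x^*$ when $d_i=\delta_i$ and $\rho_i=0$ for all $i$. For such data, the optimal solutions are the feasible points at which all $A_i$ vanish almost surely.

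A source is *regular* if $|\delta_i|<\|s_i\|$ for all $i$. The other sources lie on a line through $s_0$ and some $s_i$, outside the open segment between them. There the $i$th hyperboloid collapses to a ray. An array is *universal* for a relaxation if the relaxation recovers every regular source.

**Question (Q):** What is the smallest number of sensors in a universal array for each of the three relaxations?

## III. Conditions for Recovery and Failure

Fix $x^*\ne0$ and put
$$u=x^*/r,\qquad g_i=s_i+\delta_iu,\qquad \gamma_i=u^Tg_i .$$
From $r_i=r+\delta_i$ we obtain
$$2r\gamma_i=\|s_i\|^2-\delta_i^2,\qquad r_is_i+\delta_i(x^*-s_i)=rg_i. \tag{4}$$
Hence $x^*$ is regular if and only if all $\gamma_i>0$. If $\gamma_i=0$, then $s_i$ is parallel to $u$ and $g_i=0$.

For a symmetric matrix $H$ and a vector $z$, let $c=\operatorname{tr}H+u^Tz$. Define the linear map $T=(T_1,\dots,T_N)$ by
$$T_i(H,z)=s_i^THs_i-\delta_i^2\operatorname{tr}H-\delta_ig_i^Tz=s_i^THs_i-\delta_is_i^Tz-\delta_i^2c. \tag{5}$$

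To connect $T$ with the relaxations, write
$$W=X-x^*,\qquad V_i=R_i-r_i,\qquad B_i=s_i^TW+\delta_iV_i .$$
Squaring $\delta_iR_i=\delta_ir_i-s_i^TW+B_i$ and using (4) gives
$$\delta_i^2\big(R_i^2-\|X-s_i\|^2\big)=T_i(WW^T,2rW)+B_i\big(B_i+2\delta_ir_i-2s_i^TW\big). \tag{6}$$
This leads us to the closed cones
$$K=\{(H,z):H\succeq0,\ T(H,z)=0,\ s_i^Tz=0\text{ whenever }\delta_i=0\},$$
$$K^+=\{(H,z)\in K:\delta_ig_i^Tz\le0\text{ for all }i\}.$$

**Proposition 1:** Let $x^*\neq0$.

(a) With exact data and $\rho=0$, every optimal solution of the SDR (resp. refined SDR) has $(\mathbb EWW^T,2r\mathbb EW)$ in $K$ (resp. $K^+$).

(b) Suppose that $K=\{0\}$ (resp. $K^+=\{0\}$). Then there are $C,\varepsilon_0>0$, depending on the array and on $x^*$, such that every optimal solution satisfies
$$\|\hat x-x^*\|\le C\varepsilon\quad\text{whenever}\quad \varepsilon:=\max_i\max\{|d_i-\delta_i|,\rho_i\}\le\varepsilon_0. \tag{7}$$
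In particular, $x^*$ is recovered.

*Proof:* Let $\varepsilon\le1$. Implied constants depend only on the array and $x^*$. The deterministic point $X=x^*$, $R_i=r_i$ is feasible. Its residuals are $A_i^*=(r_i-d_i)^2-r^2=O(\varepsilon)$, so its objective value is $O(\varepsilon^2)$.

Take any feasible point that is at least as good. Put $m=\mathbb EW$, $z=2rm$, $H=\mathbb EWW^T$, and $t=\operatorname{tr}H$. Averaging over the signs in (1) gives $\|A_i\|_2=O(\varepsilon)$, and (2) gives $\|V_i\|_2\le2r_i+\sqrt t$. Since
$$A_i=A_i^*-2B_i-2(d_i-\delta_i)V_i,$$
we get $\|B_i\|_2=O(\varepsilon(1+\sqrt t))$.

Taking expectations in (6) now yields $T_i(H,z)=O(\varepsilon(1+t))$. If $\delta_i=0$, then $s_i^Tz=2r\mathbb EB_i$ obeys the same bound. Under (3), the Cauchy–Schwarz inequality gives $r_i\mathbb EV_i\ge(x^*-s_i)^Tm$. Multiplying by $\delta_i^2$ and using (4), we obtain
$$\delta_ig_i^Tz\le2r_i\delta_i\mathbb EB_i=O(\varepsilon(1+t)).$$
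Setting $\varepsilon=0$ proves (a).

For (b), let $\Delta(H,z)$ be the total violation of the linear equations and inequalities that define the cone. It is continuous and positively homogeneous. By hypothesis, it is positive on the compact set $\{H\succeq0,\ \operatorname{tr}H+\|z\|=1\}$. Therefore
$$t+\|z\|\le C_1\Delta(H,z)\le C_2\varepsilon(1+t).$$
If $C_2\varepsilon\le1/2$, then $t+\|z\|\le2C_2\varepsilon$. This shows that the optimum is attained and proves (7). ∎

We now turn to failure. A *witness* at $x^*$ is a pair $(H,z)$ with $H\succ0$, $z\ne0$, and $T(H,z)=0$. It is *strict* if
$$s_i^THs_i<\delta_i^2\operatorname{tr}H\quad\text{for all }i. \tag{8}$$
Given $T(H,z)=0$, condition (8) is equivalent to $\delta_ig_i^Tz<0$ for all $i$, and so it forces $z\neq0$. By (5), a source with a witness has $\delta_i\neq0$ and $g_i\ne0$ for all $i$. In particular, it is regular.

**Proposition 2:** If $x^*$ has a witness (resp. a strict witness), then the SDR (resp. refined SDR) does not recover it.

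*Proof:* For small $\theta>0$, the matrix $\theta H-\theta^2zz^T/(4r^2)$ is positive definite. Hence there is a random vector $W$ with $\mathbb EWW^T=\theta H$ and $2r\mathbb EW=\theta z$. Put
$$X=x^*+W,\qquad R_i=r_i-s_i^TW/\delta_i. \tag{9}$$
Then $A_i=B_i=0$, and (6) shows that (2) holds. This point is optimal for the SDR and has $\hat x\ne x^*$.

If the witness is strict, then (6), applied to the means, gives
$$(\mathbb ER_i)^2-\|\mathbb EX-s_i\|^2=-\theta g_i^Tz/\delta_i+O(\theta^2)>0 .$$
Since $\mathbb ER_i\to r_i>0$ as $\theta\to0$, the constraints (3) hold strictly for small $\theta$. ∎

One might hope that positive NLOS bounds break the resulting tie in favor of the true source. They can do the opposite. We call a relaxation *biased* at $x^*$ if it does not recover $x^*$ and there are $\beta,\varepsilon_0>0$ such that every optimal solution satisfies
$$\|\hat x\|\le\|x^*\|-\beta\quad\text{whenever}\quad\max_i|d_i-\delta_i|\le\varepsilon_0\ \text{ and }\ 0<\max_i\rho_i\le\varepsilon_0 .$$

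**Proposition 3:** Suppose that $x^*$ has a witness (resp. a strict witness) with $c<0$, and that $T$ maps onto $\mathbb R^N$. Then the SDR (resp. refined SDR) is biased at $x^*$. These hypotheses are preserved by deleting non-reference sensors and by small perturbations of the array and the source.

*Proof:* The last assertion holds because deleting a sensor only removes a component of $T$, and because the kernel of a surjective linear map varies continuously with the map.

For data near $(\delta_i)$, define $R_i$ as the affine function of $X$ that makes $A_i=0$. Then (2) becomes a system of affine equations in $(\mathbb EWW^T,2r\mathbb EW)$ whose coefficients depend continuously on the data. At exact data, the system reads $T_i/\delta_i^2=0$.

Fix $\theta$ as in Proposition 2. Since $T$ is onto, the perturbed system has a solution close to $(\theta H,\theta z)$. Its covariance remains positive definite, and (3) remains valid in the strict case. Its value of $\mathbb E\|X\|^2$ is close to $r^2+\theta c$, and hence is at most $\bar r^2$ for a fixed $\bar r\in(0,r)$.

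The constraints (2) can be rewritten as
$$\mathbb E(R_i-d_i)^2=\mathbb E\|X\|^2+\mathbb EA_i .$$
The point just constructed therefore has $F\le(2\bar r+\varepsilon_0)^2\sum_i\rho_i^2$. On the other hand, averaging over the signs in (1) shows that every feasible point has
$$F\ge\sum_i\Big[\mathbb E(A_i+2\rho_i^2)^2+4\rho_i^2\,\mathbb E\|X\|^2-3\rho_i^4\Big]\ge\big(4\,\mathbb E\|X\|^2-3\varepsilon_0^2\big)\sum_i\rho_i^2 .$$
Thus the optimum is attained, and every optimal solution satisfies $4\|\hat x\|^2\le(2\bar r+\varepsilon_0)^2+3\varepsilon_0^2$. Taking $\varepsilon_0$ small completes the proof. ∎

## IV. Analysis of the Number of Sensors

### A. Sufficiency Analysis

**Theorem 1:** Let $d\ge2$.

(a) The array $\{0,\pm v_1,\dots,\pm v_d\}$ of $2d+1$ sensors is universal for both SDRs.

(b) The array $\{0,v_1,2v_1,3v_1,v_2,\dots,v_d\}$ of $d+3$ sensors is universal for the refined SDR.

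In each case, the error bound (7) holds at every regular source.

*Proof:* Fix a regular source. By Proposition 1, it suffices to show that the relevant cone is trivial.

(a) Let $(H,z)\in K$. Denote by $\delta_j^\pm$ and $\gamma_j^\pm=\delta_j^\pm\pm u_j>0$ the quantities belonging to the sensors $\pm v_j$. Their two equations are
$$H_{jj}=\delta_j^+z_j+(\delta_j^+)^2c=-\delta_j^-z_j+(\delta_j^-)^2c .$$
Since $\delta_j^++\delta_j^-=\gamma_j^++\gamma_j^->0$, they give
$$z_j=c(\delta_j^--\delta_j^+),\qquad H_{jj}=c\,\delta_j^+\delta_j^- .$$
Consequently $H_{jj}+u_jz_j=c(u_j^2+\gamma_j^+\gamma_j^-)$. Summing over $j$ yields
$$c=c\Big(1+\sum_j\gamma_j^+\gamma_j^-\Big).$$
Hence $c=0$. It follows that $z=0$ and that $H\succeq0$ has zero diagonal, so $H=0$.

(b) Let $(H,z)\in K^+$ and $t=\operatorname{tr}H$. The equations for the sensors $kv_1$ say that the polynomial $H_{11}-z_1\xi-c\xi^2$ vanishes at
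$$\xi_k=\frac{\|x^*-kv_1\|-\|x^*\|}{k},\qquad k=1,2,3.$$
The function $k\mapsto\|x^*-kv_1\|$ is convex, and regularity implies that it is not affine on $[0,1]$. Thus $\xi_1<\xi_2<\xi_3$, and so $H_{11}=z_1=c=0$.

For $j\ge2$, let $\delta_j$ and $\gamma_j=\delta_j+u_j$ belong to the sensor $v_j$. Membership in $K^+$ gives
$$H_{jj}=\delta_jz_j\le\delta_j^2t,$$
with $z_j=0$ if $\delta_j=0$. Hence $z_j^2\le tH_{jj}$ for all $j$, and summing gives $\|z\|\le t$.

However, $c=0$ means that $u^Tz=-t$. Therefore $z=-tu$, and $z_j^2=tH_{jj}$ for every $j$. Suppose that $t>0$ and choose $j$ with $u_j\ne0$. Then $z_j\neq0$ and $j\ge2$. The equality $z_j^2=t\delta_jz_j$ gives $\delta_j=-u_j$, that is, $\gamma_j=0$. This contradicts regularity. Hence $t=0$ and $(H,z)=0$. ∎

For $d=2$, the array in (a) is, up to scale, the five-sensor array used in the synthetic experiments of [1].

### B. Necessity Analysis

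The following bounds make no general position assumption.

**Theorem 2:** Let $d\ge2$.

(a) For every array, the SOCR fails to recover a non-empty open set of regular sources.

(b) For every array of at most $d+2$ sensors, the refined SDR fails to recover a non-empty open set of regular sources.

(c) For every array of at most $2d$ sensors, the SDR fails to recover some regular source.

*Proof:* (a) Near $s_0$, all $\delta_i$ are positive. The point
$$X=0,\qquad R_i=\frac{\|s_i\|^2+\delta_i^2}{2\delta_i}\ge\|s_i\|$$
is then feasible with $A_i=0$, so it is optimal.

For (b) and (c), note that deleting a sensor preserves both regularity and failure. We may therefore assume that $N=d+1$ in (b) and $N=2d-1$ in (c). We may also assume that the $s_i$ span $\mathbb R^d$. Otherwise the array lies in a hyperplane, and every source off that hyperplane is regular and has the same data as its mirror image.

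Part (b) is proved in Appendix A. It implies (c) for $d=2$, so let $d\ge3$.

*Step 1: A partition of the sensors.* We split $\{1,\dots,N\}$ into $\mathcal I$ and $\mathcal J$ so that $(s_i)_{i\in\mathcal I}$ is a basis and one of the following holds:

- (P1) The vectors $s_j$, $j\in\mathcal J$, are not all parallel.
- (P2) We have $s_i=\theta s_j$ for some $i\in\mathcal I$, $j\in\mathcal J$, and $0<\theta<1$.

Start from any basis, and suppose that the remaining $d-1\ge2$ sensors lie on one line $L$ through the origin. If no basis vector lies on $L$, exchanging one of these sensors into the basis gives (P1). Otherwise, $L$ contains $d\ge3$ non-reference sensors, and two of them are on the same side of the origin. Using the nearer of these as the basis vector on $L$ gives (P2).

*Step 2: An ambiguous pair.* Let $o\neq0$ be the point equidistant from $s_0$ and all $s_i$, $i\in\mathcal I$. At $o$ we have $\delta_i=0$ and $\nabla\delta_i=-s_i/\|o\|$ for $i\in\mathcal I$. Hence $x\mapsto(\delta_i(x))_{i\in\mathcal I}$ has a continuous local inverse $\psi$ with $\psi(0)=o$.

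The Borsuk–Ulam theorem [11] states that a continuous map from a sphere centered at the origin of $\mathbb R^d$ into $\mathbb R^{d-1}$ takes equal values at some antipodal pair. Apply it to $y\mapsto(\delta_j(\psi(y)))_{j\in\mathcal J}$ on a small sphere. We obtain distinct points $x^*,x'$, arbitrarily close to $o$, with
$$\delta_i(x')=-\delta_i(x^*)\quad(i\in\mathcal I),\qquad\delta_j(x')=\delta_j(x^*)\quad(j\in\mathcal J).$$
Take $X=x'$, $R_i=-\|x'-s_i\|$ for $i\in\mathcal I$, and $R_j=\|x'-s_j\|$ for $j\in\mathcal J$. This point satisfies (2), and all its residuals vanish for the data of $x^*$. So $x^*$ is not recovered.

*Step 3: Regularity.* Suppose that $|\delta_k(x^*)|=\|s_k\|$ for some $k$. The same then holds at $x'$, so both points lie on $\mathbb Rs_k$. Being close to $o$, they lie on the same ray from the origin.

Along this ray, $\delta_j$ is strictly decreasing unless $s_j$ is parallel to the ray. Thus all $s_j$, $j\in\mathcal J$, lie on $\mathbb Rs_k$, which rules out (P1). Under (P2), the projection of $o$ onto this line is $\theta s_j/2$. Then $x^*$ and $x'$ lie strictly between $0$ and $s_j$, where $\delta_j(x)=\|s_j\|-2\|x\|$ is injective. This is again a contradiction. ∎

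Theorems 1 and 2 answer Question (Q).

**Corollary 1:** For every $d\ge2$, the smallest universal array has $2d+1$ sensors for the SDR and $d+3$ sensors for the refined SDR. The SOCR has no universal array.

For comparison, the measurements themselves determine every source with $d+2$ sensors. Place $s_0$ in the interior of a simplex with vertices $s_1,\dots,s_{d+1}$, so that $\sum_i\lambda_is_i=0$ with all $\lambda_i>0$. The triangle inequality gives $\sum_i\lambda_i\delta_i>0$. The linear equations $2s_i^Tx^*+2\delta_ir=\|s_i\|^2-\delta_i^2$ in $(x^*,r)$ are therefore non-singular.

### C. Analysis of Generic Arrays

The arrays of Theorem 1 are designed. The next result describes arrays that are not.

**Theorem 3:** Let $d\ge2$.

(a) For almost every array of at most $2d$ sensors, the SDR is biased on a non-empty open set of sources.

(b) For almost every array of at most $2d-1$ sensors, the refined SDR is biased on a non-empty open set of sources.

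(c) If $N+1<(d+1)(d+2)/2$, there is a non-empty open set of arrays for each of which both SDRs are biased on a non-empty open set of sources.

(d) If $N+1\ge(d+1)(d+2)/2$, then for almost every array, both SDRs recover almost every source and satisfy (7) there.

*Proof:* Parts (a) and (b) are proved in Appendix B. For (c) and (d), fix $x^*\ne0$. For $w\in\mathbb R^d$ with $\|w\|>1$ and $u^Tw\ne-1$, put
$$\delta(w)=\frac{2r(1+u^Tw)}{\|w\|^2-1},\qquad s(w)=\delta(w)\,w. \tag{10}$$
Direct calculation gives
$$\|x^*-s(w)\|^2=(r+\delta(w))^2,\qquad r+\delta(w)=\frac{r\|w+u\|^2}{\|w\|^2-1}>0 .$$
So a sensor at $s(w)$ has range difference $\delta(w)$. Conversely, (4) shows that every sensor with $0<|\delta_i|<\|s_i\|$ equals $s(w_i)$ for $w_i=s_i/\delta_i$. This covers almost every sensor position.

In these coordinates,
$$T_i(H,z)=\delta_i^2\,p_{H,z}(w_i),\qquad p_{H,z}(w)=w^THw-z^Tw-c .$$
The polynomials $p_{H,z}$ form a space of dimension $n=d(d+3)/2=(d+1)(d+2)/2-1$.

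(d) The determinant of the evaluation map at $w_1,\dots,w_n$ is a non-zero polynomial in these points. The smooth map (10) sends null sets to null sets. Hence $T$ is injective for almost every array with $N\ge n$. Fubini's theorem and Proposition 1 give the claim.

(c) By Proposition 3, it suffices to treat $N=n-1$. Take $H=I_d$ and $z=-(d+1)u$, so that $c=-1$. The zero set of
$$p_{H,z}(w)=\|w\|^2+(d+1)u^Tw+1$$
is a sphere. Its subset on which $1<\|w\|^2<d$ is non-empty and relatively open, and $u^Tw\ne-1$ there.

A quadratic polynomial vanishing on this subset is a multiple of $p_{H,z}$. We can therefore choose $n-1$ points $w_i$ in it whose evaluation functionals are independent on our space. For the sensors $s(w_i)$, the map $T$ is onto. Moreover, $(H,z)$ is a strict witness because $\|w_i\|^2<d$. Proposition 3 applies. ∎

For $d\ge4$ we have $d+3\le2d-1$. Part (b) then shows that the smallest universal arrays for the refined SDR form a null set.

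## V. The Rank Condition

In [1, Proposition 5], unique localization by the refined SDR is linked to the condition that $Y_{11}=\mathbb EXX^T$ have rank at most one at every optimal solution. That paper conjectures that the condition is necessary. The following planar examples, with exact data and $\rho=0$, show that it is neither necessary nor sufficient.

**Example 1:** Let $x^*=v_1$. Choose five distinct points $w_i$ with $\|w_i\|^2=2$ and $u^Tw_i\neq-1$, and put $s_i=s(w_i)$. If $(H,z)\in K$, then $p_{H,z}$ vanishes at five points of a circle. It is thus a multiple of $\|w\|^2-2$, and so $z=0$. By Proposition 1(a), every optimal solution has $\hat x=x^*$.

However, $T(I_2,0)=0$. Hence (9), with $\mathbb EW=0$ and $\mathbb EWW^T=I_2$, is an optimal solution at which $Y_{11}$ has rank two. ∎

**Example 2:** Take the array $\{0,v_1,-v_1,v_2\}$ and the non-regular source $x^*=-v_2/2$. The sensor $v_2$ has $\delta=1$ and $g=0$, so every element of $K$ has $H_{11}=0$. Thus $Y_{11}$ has rank at most one at every optimal solution. Yet the deterministic point $X=v_2/2$, $R_i=\|X-s_i\|$ is also optimal. ∎

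Example 2 shows that [1, Proposition 5] needs an additional hypothesis. None of our proofs uses that proposition.

## VI. Conclusion

We determined how many sensors the relaxations of [1] need in order to recover every regular source from exact data with zero NLOS bounds. The SDR needs $2d+1$, the refined SDR needs $d+3$, and no number suffices for the SOCR. For the two SDRs, we also proved local linear error bounds on the optimal arrays and error floors on generic small arrays.

Two questions remain open. First, the answers for the SOCR and the refined SDR are unchanged if only almost every source must be recovered. For the SDR, we have proved the corresponding lower bound for all arrays when $d=2$, but only for almost all arrays when $d\ge3$. Second, we do not know the smallest size of an array that stays universal for the refined SDR under all small displacements of its sensors. Our results show that it is at least $\max\{d+3,2d\}$.

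## Appendix A: Proof of Theorem 2(b)

Let $N=d+1$ and let the $s_i$ span $\mathbb R^d$. They satisfy a non-trivial relation $\sum_i\lambda_is_i=0$, which is unique up to scale. By Proposition 2, it suffices to find a non-empty open set of sources with strict witnesses.

We regard $\delta_i=\|ru-s_i\|-r$ as a function of $(r,u)$, where $\|u\|=1$. It is smooth for $|r|<\min_i\|s_i\|$.

**Lemma 1:** Let $f=s_1/\|s_1\|$ and $0\le t<\min_i\|s_i\|$. Assume the following.

(i) At $(r,u)=(t,-f)$, each $i$ satisfies $\delta_i=\|s_i\|$ or $\delta_i>|s_i^Tf|$.

(ii) Near $(t,-f)$, there are $z(H)\in\mathbb R^d$ and $\tilde c(H)\in\mathbb R$, linear in $H$ and smooth in $(r,u)$, such that
$$s_i^THs_i=\delta_is_i^Tz(H)+\delta_i^2\,\tilde c(H)\quad\text{for all }i. \tag{11}$$

Then either a non-empty open set of sources has strict witnesses, or at $(t,-f)$ we have
$$s_j^Tf/\delta_j=-\tilde c(ff^T)\quad\text{whenever }\delta_j>|s_j^Tf|. \tag{12}$$

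*Proof:* Note that $\delta_1=\|s_1\|$ at $(t,-f)$. Suppose first that $z(ff^T)=\zeta f$ there. Equation (11) for $i=1$ gives $\tilde c(ff^T)=1-\zeta$. With $\omega=s_j^Tf/\delta_j$, the $j$th equation becomes $(\omega-1)(\omega+1-\zeta)=0$. This proves (12).

Otherwise, there is a unit vector $q\perp f$ with $q^Tz(ff^T)=-\kappa<0$ at $(t,-f)$. Define
$$\Phi(H)=\operatorname{tr}H+u^Tz(H)-\tilde c(H).$$
If $\Phi(H)=0$, then $T(H,z(H))=0$ by (5) and (11). Eliminating $\tilde c$ by means of the first equation in (11) gives
$$\Phi(H)=\operatorname{tr}H-s_1^THs_1/\delta_1^2+(u+s_1/\delta_1)^Tz(H).$$

Take $r=t$ and $u=-f\cos\phi+q\sin\phi$ with $\phi>0$ small. If $\delta_i=\|s_i\|$ at $\phi=0$, then $\delta_i$ is maximal there, so $\delta_i=\|s_i\|+O(\phi^2)$. Consequently,
$$\Phi(ff^T)=-\kappa\phi+O(\phi^2),\qquad\Phi(I_d)=d-1+O(\phi).$$
Put
$$\eta=-\frac{\Phi(ff^T)}{\Phi(I_d)}=\frac{\kappa\phi}{d-1}+O(\phi^2)>0,\qquad H=ff^T+\eta I_d .$$
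Then $H\succ0$ and $\Phi(H)=0$.

The ratio $s_i^THs_i/\operatorname{tr}H$ tends to $(s_i^Tf)^2$ as $\phi\to0$. It is also at most
$$\|s_i\|^2\frac{1+\eta}{1+d\eta}=\|s_i\|^2\big(1-\kappa\phi+O(\phi^2)\big).$$
So (8) holds for small $\phi$ under either alternative in (i). Fix such a $\phi$. The inequalities $\eta>0$ and (8) persist for nearby $(r,u)$, and these include a non-empty open set with $r>0$. ∎

We now distinguish three cases.

*Case 1: Two sensors are parallel.* After relabeling, $s_k=a_kf$ for $k=1,2$, with $a_1>0$, and $f,s_3,\dots,s_{d+1}$ is a basis. Take $t=0$, so that (i) holds. With $\xi_k=\delta_k/a_k$, the first two equations in (11) are solved by
$$\tilde c=-\frac{f^THf}{\xi_1\xi_2},\qquad f^Tz=-\tilde c\,(\xi_1+\xi_2).$$
The other equations then determine $z$, so (ii) holds. At $r=0$ we have $|\tilde c(ff^T)|=1$, whereas $|s_3^Tf|/\delta_3<1$. Thus (12) fails, and Lemma 1 gives the required open set.

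*Case 2: No two sensors are parallel.* The support $S$ of $\lambda$ then has at least three elements. Pick any index in $S$ and label it $1$. Condition (i) holds for small $t>0$. At $(t,-f)$,
$$\sum_i\lambda_i\delta_i=\lambda_1\|s_1\|+\sum_{j\ne1}\lambda_j\big(\|s_j+tf\|-t\big).$$
The right-hand side is analytic on all of $\mathbb R$. As $t\to-\infty$, it equals
$$2\lambda_1\|s_1\|-2t\sum_{j\ne1}\lambda_j+o(1),$$
so it is not identically zero. It is therefore non-zero for all small $t>0$. The square matrix with rows $(s_i^T,\delta_i)$ is then invertible, which gives (ii).

We are done unless (12) holds for all small $t>0$. In that event, with $b_j=s_j^Tf$, the function $b_j/(\|s_j+tf\|-t)$ is the same for all $j\neq1$. Since $\lambda_1\ne0$, some $b_j$ is non-zero, and hence all are. The value at $t=0$ shows that $\omega=b_j/\|s_j\|\in(-1,1)$ is independent of $j$. The reciprocal function has derivative $(\omega-1)/b_j$ at $t=0$. So all sensors other than $s_1$ have the same length and the same non-zero inner product with $s_1$.

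It remains to consider arrays for which this happens for every choice of the index in $S$. All lengths are then equal, and we scale them to $1$. By symmetry of the inner product, there is a single $b\notin\{0,1\}$ with $s_k^Ts_j=b$ for all $k\in S$ and $j\ne k$. Multiplying the relation by $s_k^T$ gives
$$(1-b)\lambda_k+b\sum_i\lambda_i=0\qquad(k\in S).$$
Thus $\lambda$ is constant on $S$ and $\sum_i\lambda_i\neq0$. An index $j\notin S$ would give $b\sum_i\lambda_i=0$, which is impossible. Hence $\sum_is_i=0$ and $b=-1/d$, and we are in the last case.

*Case 3: The $s_i$ are the unit vertices of a regular simplex centered at $s_0$.* Here $\sum_is_is_i^T=\frac{d+1}{d}I_d$. The matrices $s_is_i^T$ are linearly independent, since their Gram matrix has diagonal entries $1$ and off-diagonal entries $1/d^2$. Define
$$G(x)=\sum_i\delta_i(x)^2-\frac{d+1}{d},\qquad x(t)=-t(s_d+s_{d+1}).$$
At $x(t)$, the first $d-1$ range differences have a common value $\delta_A$, and the last two have a common value $\delta_B$. For $0<t<d/4$, the source $x(t)$ is regular and $0<\delta_A<\delta_B$.

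Clearly $G(x(0))>0$. At $t=d/4$ we have
$$\delta_A=0,\qquad r^2=\frac{d(d-1)}8,\qquad \delta_B^2+2r\delta_B=\frac{d+1}2 .$$
For $y=\sqrt{(d+1)/(2d)}$,
$$y^2+2ry=\frac{d+1}{2d}+\frac{\sqrt{d^2-1}}2>\frac{d+1}2 .$$
Hence $0<\delta_B<y$ and $G(x(d/4))<0$. Let $t_0\in(0,d/4)$ be the first zero of $G(x(t))$.

The vector $q=s_d-s_{d+1}$ is orthogonal to $s_1,\dots,s_{d-1}$. So at $x(t_0)$, for a suitable $\theta>0$, the matrix $H_0=\delta_A^2I_d+\theta qq^T\succ0$ satisfies $s_i^TH_0s_i=\delta_i^2$ for all $i$. By linear independence, every nearby source $x$ admits an $H\succ0$ with
$$s_i^THs_i=\delta_i^2-\zeta\delta_i\gamma_i\quad\text{for all }i,\qquad\zeta=\frac{G(x)}{\sum_j\delta_j\gamma_j}.$$
Summing over $i$ gives $\operatorname{tr}H=1$, and therefore $T(H,-\zeta u)=0$. This is a strict witness wherever $G(x)>0$. Such sources form a non-empty open set near $x(t_0)$. ∎

## Appendix B: Proof of Theorem 3(a) and (b)

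By Proposition 3, it suffices to verify its hypotheses at one source, for almost every array of the largest size in question.

### A. The SDR

Let $N=2d-1$, $\mathcal I=\{1,\dots,d\}$, and $\mathcal J=\{d+1,\dots,N\}$. Assume that $(s_i)_{i\in\mathcal I}$ is a basis, and evaluate all quantities at the point $o$ from the proof of Theorem 2.

For almost every choice of the remaining sensors, we have $s_j\ne o$ and $\delta_j\ne0$ for $j\in\mathcal J$. Moreover, the vectors $(g_j)_{j\in\mathcal J}$ form a basis together with any one of $u,s_1,\dots,s_d$. Indeed, the map $s_j\mapsto g_j$ has Jacobian determinant $1+u^T(s_j-o)/\|s_j-o\|$. This vanishes only on a ray, so preimages of null sets are null.

Choose $z_0$ orthogonal to all $g_j$, $j\in\mathcal J$, with $u^Tz_0<0$. Then $s_i^Tz_0\ne0$ for $i\in\mathcal I$. Consider the equations
$$\delta_ig_i^Tz=\eta\,(\|s_i\|^2-d\,\delta_i^2),\qquad i=1,\dots,N,$$
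in the unknowns $(x^*,z)$. They say that $T(\eta I_d,z)=0$, and at $\eta=0$ they are solved by $(o,z_0)$.

Their derivative there in the direction $(\dot x,\dot z)$ has components $-(s_i^Tz_0)s_i^T\dot x/\|o\|$ for $i\in\mathcal I$. For $j\in\mathcal J$, the component is $\delta_jg_j^T\dot z$ plus a term in $\dot x$. The derivative is thus onto. By the implicit function theorem, there are solutions $(x^*,z)\to(o,z_0)$ as $\eta\downarrow0$.

For small $\eta>0$, the pair $(\eta I_d,z)$ is a witness with $c=d\eta+u^Tz<0$. Finally, $T$ is onto at $o$: the components in $\mathcal I$ can be set using $H$, and then those in $\mathcal J$ using $z$. So it is onto near $o$. ∎

### B. The Refined SDR

Let $N=2d-2$, $\mathcal I=\{1,\dots,d-1\}$, and $\mathcal J=\{d,\dots,N\}$. We use distant sources $x^*=u/(2\tau)$. Their range differences
$$\delta_i=\frac{\|u-2\tau s_i\|-1}{2\tau}$$
extend smoothly to $\tau=0$, with value $-u^Ts_i$. Put
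$$P=I_d-uu^T,\qquad f_i=Ps_i+(\|s_i\|^2-\delta_i^2)u .$$
By (4), $g_i=(P+\tau uu^T)f_i$.

Assume that $(s_i)_{i\in\mathcal I}$ is independent, and let $u_0$ be a unit normal to its span. At the base point $(u,\tau)=(u_0,0)$, we have $\delta_i=0$ for $i\in\mathcal I$, and $f_i=Ps_i+\|Ps_i\|^2u_0$ for all $i$.

For almost every choice of the remaining sensors, $\delta_j\ne0$ at the base point for $j\in\mathcal J$. Moreover, the vectors $(f_j)_{j\in\mathcal J}$ form a basis together with any one of $u_0$ and $f_i$, $i\in\mathcal I$. Indeed, the relevant determinants are polynomials in the $s_j$. They are non-zero because the paraboloid $\{Ps+\|Ps\|^2u_0:s\in\mathbb R^d\}$ spans $\mathbb R^d$.

Still at the base point, choose $w_0$ orthogonal to all $f_j$, $j\in\mathcal J$, with $u_0^Tw_0=1$. Then $f_i^Tw_0\ne0$ for $i\in\mathcal I$. Perturb $w_0$ slightly to a vector $a_0$ with $u_0^Ta_0=1$ and
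$$\delta_jf_j^Ta_0>0\quad(j\in\mathcal J),\qquad(f_i^Ta_0)(f_i^Tw_0)>0\quad(i\in\mathcal I). \tag{13}$$

For $(u,\tau)$ near the base point, define
$$a=u+Pa_0,\qquad q=u+\tau Pa_0,\qquad H=qq^T+\tau^2P .$$
Then $H\succ0$ for $\tau>0$, and $s_i^Tq=-\delta_i+\tau f_i^Ta$. It follows that
$$s_i^THs_i-\delta_i^2\operatorname{tr}H=-2\tau\delta_if_i^Ta+\tau^2k_i, \tag{14}$$
where
$$k_i=(f_i^Ta)^2+\|Ps_i\|^2-\delta_i^2\big(\|Pa_0\|^2+d-1\big).$$
Note that $k_i>0$ near the base point for $i\in\mathcal I$.

Set $\tau=\eta^2$ and consider the equations
$$\delta_if_i^Tw=\eta k_i,\qquad i=1,\dots,N, \tag{15}$$
in the unknowns $(u,w)$, where $\|u\|=1$. At $\eta=0$ they are solved by $(u_0,w_0)$. Their derivative there has components $-(f_i^Tw_0)s_i^T\dot u$ for $i\in\mathcal I$. For $j\in\mathcal J$, the component is $\delta_jf_j^T\dot w$ plus a term in $\dot u$. The derivative is onto, so there are solutions $(u,w)\to(u_0,w_0)$ as $\eta\downarrow0$.

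For these solutions, the right-hand side of (14) equals
$$-\tau\,\delta_if_i^T(2a-\eta w).$$
This is negative for small $\eta>0$. For indices in $\mathcal J$, that follows directly from (13). For $i\in\mathcal I$, equation (15) shows that $\delta_i$ has the sign of $f_i^Tw_0$, and (13) applies again.

Define $z$ by $(P+\tau uu^T)z=-\tau(2a-\eta w)$. Then $(H,z)$ is a strict witness. As $\eta\downarrow0$, we have $\operatorname{tr}H\to1$ and $u^Tz\to-2$, so $c<0$ for small $\eta$.

It remains to check that $T$ is onto. After the invertible substitution $\tilde z=(P+\tau uu^T)z$, its components are
$$s_i^THs_i-\delta_i^2\operatorname{tr}H-\delta_if_i^T\tilde z .$$
This linear map of $(H,\tilde z)$ depends continuously on $(u,\tau)$. It is onto at the base point, where the components in $\mathcal I$ can be set using $H$ and then those in $\mathcal J$ using $\tilde z$. Hence it is onto nearby. ∎
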